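\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{premise}{Premise}
\renewcommand{\thepremise}{\Alph{premise}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\Argmin}{Argmin}

\title{Inertial Bregman Proximal Gradient:\\ A Short Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Godeme's global convergence theorem for the Inertial Bregman Proximal Gradient algorithm (IBPG). It rests on two observations. First, a kernel with the triangle scaling property on $\R^n$ is quadratic, so descent follows from the law of cosines. Second, comparing the objective with half of the current energy turns the Kurdyka--\L{}ojasiewicz (KL) inequality of the objective itself into a telescoping bound on each step. This one bound gives finite length, convergence to a critical point and capture near global minimizers. The inertial parameters need not be eventually constant. The original statement on global minimizers needs a correction when they are not isolated, and we supply it. As a complement, the same bound gives convergence for non-quadratic kernels when the inertial parameter is fixed above $1-1/\sqrt2$.
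\end{abstract}

\noindent\textbf{Key words.} Inertial Bregman proximal gradient, triangle scaling, KL property.

\section{Introduction}
\subsection{Problem statement}
We are concerned with the composite problem
\begin{equation}\tag{$\mathcal P$}\label{eq:P}
\inf_{x\in\R^n}\ \{\Phi(x)=F(x)+G(x)\},
\end{equation}
whose data are as follows.
\begin{premise}\label{prem:A}\leavevmode
\begin{enumerate}[label=(A\arabic*),nosep]
\item $F:\R^n\to\R$ is continuously differentiable.
\item $G:\R^n\to\R\cup\{+\infty\}$ is convex, proper and lower semicontinuous.
\item $\inf\Phi>-\infty$.
\end{enumerate}
\end{premise}
Given a kernel $\psi$ and a constant $L>0$, Godeme \cite{God} introduced the following scheme for \eqref{eq:P}.

\paragraph{Algorithm 1 (IBPG).}
Fix $\kappa\in\,]1,2]$, $\ua\in\,]0,1]$ and $x_{-1},x_0\in\R^n$. Set $z_0=x_0$ and $a_{-1}=a_0=1$. For $k\ge0$, compute
\begin{align*}
y_k&=z_k+a_k(x_k-z_k),\\
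x_{k+1}&=(\nabla\psi+\gamma_k\partial G)^{-1}\bigl(\nabla\psi(y_k)-\gamma_k\nabla F(y_k)\bigr),\qquad \gamma_k=a_k^{\kappa-1}/L,\\
z_{k+1}&=x_k+a_k(x_{k+1}-x_k),
\end{align*}
and pick $a_{k+1}\in[\ua,1]$ with $(a_{k+1}^{1-\kappa}+1)^{1/\kappa}(1-a_{k+1})(1-a_k)<a_k^{1/\kappa-1}$.

\medskip
The main result of that paper \cite[Theorem~3.2]{God} has three parts: square summability of the steps with a rate, convergence of bounded iterates under the KL property, and capture near a global minimizer. Our purpose is to prove it with as little machinery as possible.

\subsection{Prior work}
\paragraph{Inertial Bregman methods}
The nonconvex theory without inertia is due to Bolte, Sabach, Teboulle and Vaisbourd \cite{BSTV}. Hanzely, Richt\'arik and Xiao \cite{HRX} introduced the triangle scaling property (TSP) to obtain acceleration for convex problems. Scieur \cite[Appendix~E.2]{Sci} relates uniform triangle scaling with exponent $2$ to ratios of Hessians of the kernel, and our Lemma~\ref{lem:quad} is in the same spirit. Adding a kinetic term to the objective is a standard way to restore descent \cite{iPiano}. Our starting inequality \eqref{eq:basic} is standard too; see the proof of \cite[Lemma~5.1]{MOPS}.

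\paragraph{Convergence under the KL property}
The usual argument comes from \cite{ABS,BST}, and \cite{God} applies it to a Lyapunov function on $\R^{2n}$. One computes and bounds the subdifferential of this function, and then invokes an abstract theorem based on a KL inequality uniformized over the cluster set. A separate induction treats global minimizers.

This route needs the KL property of the Lyapunov function, which \cite{God} asserts without proof. Transfer results of that kind are due to Li and Pong \cite[Theorem~3.6]{LP} for power desingularizers, to Josz, Lai and Li \cite[Proposition~3.7]{JLL} for semialgebraic objectives, and to Wang and Wang \cite[Theorem~3.8]{WW} for separable sums. Our function $\theta$ in \eqref{eq:theta} is a variant of the desingularizer that the last rule gives for the sum of a KL function and a square.

Closest to our argument is the analysis of nonmonotone line search by Qian, Tao, Pan and Qi \cite{QTPQ}. They use the KL property of the objective only, measure progress by square roots of energy drops, and split the iterations according to the objective value. Their split compares the objective with an energy several steps ahead, which leads to estimates over overlapping windows. The idea of trapping the iterates in a ball by a length bound is classical; see \cite{ABS}.

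\subsection{Contributions}
\paragraph{Euclidean reduction}
One substitution in the TSP shows that $\psi$ is quadratic. No Bregman calculus is needed afterwards.

\paragraph{A single length estimate}
We ask only whether $\Phi(x_{k+1})$ lies above or below half of the energy $E_k$, both measured from the limiting value. Either answer gives
\[
\|x_{k+1}-x_k\|\le C\bigl(\theta(E_k)-\theta(E_{k+1})\bigr).
\]
The energy is just a sequence of numbers. There is no function on $\R^{2n}$ to differentiate, no KL calculus, no uniformization and no recursion between successive step lengths. The same estimate treats global minimizers.

\paragraph{Fewer hypotheses}
The proof uses neither the KL property of $\psi$ nor eventual constancy of $(a_k)$. It also gives an explicit positive value for the constant in the rate.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. Appendices~\ref{app:breg}--\ref{app:proof} contain the entire proof of the main theorem, which relies on no cited result. Appendix~\ref{app:extra} contains complements that this proof does not use.

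\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for its open balls. The Bregman divergence of a differentiable $f$ is $D_f(x,y)=f(x)-f(y)-\ip{\nabla f(y)}{x-y}$. Under Premise~\ref{prem:A}, the limiting subdifferential of $\Phi$ is $\partial\Phi=\nabla F+\partial G$, and $\crit\Phi=\{x:0\in\partial\Phi(x)\}$. A sequence $(x_k)$ has \emph{finite length} if $\sum_k\|x_{k+1}-x_k\|<\infty$.

For the parameters of Algorithm~1, put
\[
w_k=a_k^{1-\kappa}=\frac1{L\gamma_k}\in[1,1/\ua],\qquad b_k=1-a_k,\qquad \beta_k=b_kb_{k-1}\in[0,1-\ua].
\]
The updates then give, for $k\geq 0$,
\begin{equation}\label{eq:yz}
z_k=x_k-b_{k-1}(x_k-x_{k-1}),\qquad y_k=x_k-\beta_k(x_k-x_{k-1}).
\end{equation}
The parameter rule reads $(w_k+1)\beta_k^\kappa<w_{k-1}$. This also holds at $k=0$, because $\beta_0=0$. We define
\begin{equation}\label{eq:nu}
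\nu_0=\inf_{k\ge0}\Bigl(1-\frac{(w_k+1)\beta_k^\kappa}{w_{k-1}}\Bigr)\in[0,1],\qquad
\nu=\max\Bigl\{\nu_0,\frac{(\kappa-1)\ua^3}{2}\Bigr\}\in\,]0,1].
\end{equation}

\subsection{General Definitions}
\begin{definition}[Triangle scaling \cite{HRX}]
A differentiable kernel $\psi:\R^n\to\R$ has the TSP with exponent $\kappa$ if, for all $x,y,z\in\R^n$ and $a\in[0,1]$,
\begin{equation}\label{eq:tsp}
D_\psi\bigl((1-a)x+ay,\,(1-a)x+az\bigr)\le a^\kappa D_\psi(y,z).
\end{equation}
\end{definition}

\begin{definition}[KL property]
$\Phi$ has the KL property at $\bar x\in\dom\Phi$ if there are $r,\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta[$, of class $C^1$ on $]0,\eta[$, with $\varphi(0)=0$ and $\varphi'>0$, such that
\begin{equation}\label{eq:KL}
\varphi'\bigl(\Phi(x)-\Phi(\bar x)\bigr)\dist(0,\partial\Phi(x))\ge1
\end{equation}
whenever $x\in B(\bar x,r)$ and $0<\Phi(x)-\Phi(\bar x)<\eta$.
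\end{definition}

\section{Global Convergence Analysis}\label{sec:main}
\subsection{Main assumptions}
\begin{premise}\label{prem:B}\leavevmode
\begin{enumerate}[label=(B\arabic*),nosep]
\item\label{B1} $\psi:\R^n\to\R$ is $C^2$ and $\sigma_\psi$-strongly convex, with $\sigma_\psi>0$.
\item\label{B2} $(F,\psi)$ is $L$-smooth adaptable, that is, $|D_F(x,y)|\le LD_\psi(x,y)$ for all $x,y$.
\item\label{B3} $\psi$ has the TSP with exponent $\kappa$.
\end{enumerate}
\end{premise}
Since $\psi+\gamma_kG$ is strongly convex, $x_{k+1}$ is uniquely defined and lies in $\dom G$.

\begin{remark}
This is the setting of \cite{God}, written out in full. The TSP and smooth adaptability are announced in the abstract of that paper and used in its proof, although its numbered premises record only the upper bound in \ref{B2}. Example~\ref{ex:cycle} shows that the theorem fails without the TSP, and also without the lower bound. The paper further assumes that $\nabla F$ and $\nabla\psi$ are Lipschitz on bounded sets. This is automatic by Lemma~\ref{lem:quad}.
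\end{remark}

\subsection{Convergence analysis}
Let $\Psi_0=\Phi(x_0)-\inf\Phi+LD_\psi(x_0,x_{-1})$.

\begin{theorem}\label{thm:main}
Under Premises~\ref{prem:A} and~\ref{prem:B}, the sequences of Algorithm~1 have the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_k\|x_k-x_{k-1}\|^2<\infty$ and, for every $k\ge0$,
\[
\min_{0\le i\le k}\|x_i-x_{i-1}\|^2\le\frac{2(\sigma_\psi\nu L)^{-1}\Psi_0}{k+1}.
\]
\end{enumerate}
Suppose in addition that $\Phi$ has the KL property at its critical points.
\begin{enumerate}[label=\textup{(\roman*)},start=2]
\item If $(x_k)$ is bounded, or merely has a cluster point, then $(x_k)$, $(y_k)$ and $(z_k)$ have finite length and a common limit in $\crit\Phi$.
\item Let $x^\star\in\Argmin\Phi$ and $\rho>0$. There is $\mu>0$ such that, if $\|x_0-x^\star\|<\mu$ and $\Phi(x_0)<\Phi(x^\star)+\mu$, then the three sequences stay in $B(x^\star,\rho)$ for $k\geq0$, have finite length and converge to a common global minimizer. If $x^\star$ is isolated in $\Argmin\Phi$ and $\rho$ is small enough, this limit is $x^\star$.
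\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:proof}.

\begin{remark}[Comparison with {\cite[Theorem~3.2]{God}}]\leavevmode
\begin{itemize}
\item The constant called $\nu$ in the original proof is a number in $]0,\nu_0]$, so the bound in (i) is at least as strong. It also covers the case $\nu_0=0$, which the parameter rule does not exclude.
\item The original part (iii) names $x^\star$ as the limit without assuming that it is isolated, while its proof concludes only that the limit is a global minimizer. The stronger wording is false. Take $F(s,t)=t^2/2$, $G=0$, $\psi=\frac12\|\cdot\|^2$, $L=1$ and $x^\star=(0,0)$. From $x_0=(\tau,\tau)$ the first coordinate stays equal to $\tau$, however small $\tau>0$ is.
\end{itemize}
\end{remark}

\subsection{Non-quadratic kernels}
By Lemma~\ref{lem:quad}, the TSP excludes the kernel $\frac14\|x\|^4+\frac12\|x\|^2$ used for phase retrieval in \cite{God}. Our length estimate does not depend on the kernel, and it yields the following complement.

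\begin{proposition}\label{prop:general}
Assume Premise~\ref{prem:A} and \ref{B1}. Suppose that $L\psi-F$ is convex, that $\nabla F$ is Lipschitz on bounded sets, and that $\Phi$ has the KL property at its critical points. If $a_k=a>1-1/\sqrt2$ for all large $k$ and $(x_k)$ is bounded, then the conclusion of Theorem~\ref{thm:main}\textup{(ii)} holds.
\end{proposition}
The proof is in Appendix~\ref{app:extra}.

\appendix
\section{Bregman Toolbox}\label{app:breg}
\begin{lemma}[The kernel is quadratic]\label{lem:quad}
Under Premise~\ref{prem:B}, $\nabla^2\psi$ is a constant matrix $H$. Hence $D_\psi(x,y)=\frac12|x-y|^2$, where $|u|^2=\ip{Hu}{u}\ge\sigma_\psi\|u\|^2$. Moreover, $\nabla F$ is Lipschitz on $\R^n$.
\end{lemma}
\begin{proof}
Given $u,v,h\in\R^n$ and $a\in\,]0,1[$, apply \eqref{eq:tsp} to $x=(u-av)/(1-a)$, $y=v+h$ and $z=v$:
\[
D_\psi(u+ah,u)\le a^\kappa D_\psi(v+h,v).
\]
Letting $a\uparrow1$ and then exchanging $u$ and $v$ gives $D_\psi(u+h,u)=D_\psi(v+h,v)$. Differentiating twice in $h$ at $0$ gives $\nabla^2\psi(u)=\nabla^2\psi(v)$.

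For the last claim, \ref{B2} shows that whenever $|u|=|x-y|$,
\[
\ip{\nabla F(x)-\nabla F(y)}{u}=D_F(x+u,y)-D_F(x+u,x)-D_F(x,y)\le3L|x-y|^2 .
\]
Take the supremum over such $u$ and use the equivalence of norms.
\end{proof}

\section{KL Functions}\label{app:KL}
This appendix uses only Premise~\ref{prem:A}, and $(x_k)_{k\geq0}$ is an arbitrary sequence in $\R^n$.

\begin{definition}[Energy]
An \emph{energy} for $(x_k)$, with constant $C\ge1$, is a nonincreasing real sequence $(E_k)$ such that, with $\delta_k=\sqrt{E_k-E_{k+1}}$, for every $k$:
\begin{enumerate}[label=(E\arabic*),nosep]
\item\label{E1} $\|x_{k+1}-x_k\|\le C\delta_k$,
\item\label{E2} $\dist(0,\partial\Phi(x_{k+1}))\le C\delta_k$,
\item\label{E3} $0\le E_k-\Phi(x_{k+1})\le C\delta_k^2$.
\end{enumerate}
\end{definition}
By \ref{E3}, $E_k\ge\inf\Phi$. Hence $(E_k)$ converges and $\delta_k\to0$. Subtracting the same constant from $\Phi$ and from every $E_k$ preserves the definition.

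\begin{lemma}[Length estimate]\label{lem:length}
Let $\Phi$ have the KL property at $\bar x$ with data $r,\eta,\varphi$, and let $\Phi(\bar x)=0$. Let $(E_k)$ be a nonnegative energy for $(x_k)$ with constant $C$, and put
\begin{equation}\label{eq:theta}
\theta(t)=2C\varphi(t/2)+3C\sqrt t .
\end{equation}
Suppose that at some index $k=m$,
\begin{equation}\label{eq:trap}
E_k<\eta\qquad\text{and}\qquad\|x_k-\bar x\|+C\theta(E_k)<r .
\end{equation}
Then \eqref{eq:trap} holds for all $k\ge m$, the sequence $(x_k)$ has finite length, and $E_k\to0$.
\end{lemma}
\begin{proof}
Assume \eqref{eq:trap} at an index $k$. Since $\delta_k\le\sqrt{E_k}\le\theta(E_k)$, condition \ref{E1} gives $x_{k+1}\in B(\bar x,r)$. If $E_k>0$, there are two cases.
\begin{itemize}
\item If $\Phi(x_{k+1})\ge E_k/2$, then $0<\Phi(x_{k+1})\le E_k<\eta$. As $\varphi'$ is nonincreasing, \eqref{eq:KL} and \ref{E2} give $1\le C\varphi'(E_k/2)\,\delta_k$.
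\item If $\Phi(x_{k+1})<E_k/2$, then \ref{E3} gives $E_k\le2C\delta_k^2$, so $1\le\frac{3C}{2\sqrt{E_k}}\,\delta_k$.
\end{itemize}
In both cases $1\le\theta'(E_k)\delta_k$. Multiplying by $\delta_k$ and using the concavity of $\theta$, we get
\[
\delta_k\le\theta'(E_k)(E_k-E_{k+1})\le\theta(E_k)-\theta(E_{k+1}).
\]
By \ref{E1}, therefore,
\begin{equation}\label{eq:step}
\|x_{k+1}-x_k\|\le C\theta(E_k)-C\theta(E_{k+1}).
\end{equation}
This also holds if $E_k=0$, since then $E_{k+1}=\delta_k=0$. The triangle inequality and \eqref{eq:step} give \eqref{eq:trap} at $k+1$. So \eqref{eq:trap} and \eqref{eq:step} hold for all $k\ge m$, and summing \eqref{eq:step} gives finite length. Finally, if $E_k\downarrow E>0$, then $\delta_k\ge1/\theta'(E_k)\ge1/\theta'(E)$ for all $k\geq m$, which contradicts $\delta_k\to0$.
\end{proof}

\begin{lemma}[Cluster points]\label{lem:cluster}
Let $(x_k)$ have an energy $(E_k)$ and a cluster point $\bar x$. Then $\bar x\in\crit\Phi$. If $\Phi$ has the KL property at $\bar x$, then $(x_k)$ has finite length and converges to $\bar x$.
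\end{lemma}
\begin{proof}
Let $x_{k_j}\to\bar x$. By \ref{E2} there are $v_j\in\partial G(x_{k_j})$ with $v_j\to-\nabla F(\bar x)$. For every $u$ we have $G(x_{k_j})\le G(u)-\ip{v_j}{u-x_{k_j}}$, so lower semicontinuity gives
\[
G(\bar x)\le\liminf_jG(x_{k_j})\le\limsup_jG(x_{k_j})\le G(u)+\ip{\nabla F(\bar x)}{u-\bar x}.
\]
Thus $G(\bar x)$ is finite and $-\nabla F(\bar x)\in\partial G(\bar x)$. Taking $u=\bar x$ shows that $\Phi(x_{k_j})\to\Phi(\bar x)$, and then $E_k\downarrow\Phi(\bar x)$ by \ref{E3}. In the KL case, normalize $\Phi(\bar x)=0$. Then \eqref{eq:trap} holds at $k=k_j$ for large $j$, and Lemma~\ref{lem:length} applies.
\end{proof}

\section{Proof of Global Convergence}\label{app:proof}
With the norm $|\cdot|$ of Lemma~\ref{lem:quad}, set
\[
d_k=|x_k-x_{k-1}|,\qquad e_k=|x_{k+1}-y_k|,\qquad \varepsilon=(\kappa-1)\ua,\qquad c_k=w_k+\varepsilon b_k\in[1,2/\ua].
\]
By \eqref{eq:yz}, $|x_k-y_k|=\beta_kd_k$. The update of $x_{k+1}$ says that
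\begin{equation}\label{eq:opt}
-\nabla F(y_k)-Lw_kH(x_{k+1}-y_k)\in\partial G(x_{k+1}).
\end{equation}

\begin{lemma}[Descent]\label{lem:descent}
Under Premises~\ref{prem:A} and~\ref{prem:B}, for every $k\geq0$ with $x_k\in\dom G$,
\begin{equation}\label{eq:descent}
\Phi(x_{k+1})+\tfrac L2c_kd_{k+1}^2\le\Phi(x_k)+\tfrac L2(c_{k-1}-\nu)d_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
The subgradient inequality for \eqref{eq:opt} and the law of cosines give
\[
G(x_{k+1})-G(x_k)\le-\ip{\nabla F(y_k)}{x_{k+1}-x_k}-\tfrac L2w_k\bigl(e_k^2+d_{k+1}^2-\beta_k^2d_k^2\bigr).
\]
Applying \ref{B2} to $(x_{k+1},y_k)$ and to $(x_k,y_k)$ gives
\[
F(x_{k+1})-F(x_k)\le\ip{\nabla F(y_k)}{x_{k+1}-x_k}+\tfrac L2\bigl(e_k^2+\beta_k^2d_k^2\bigr).
\]
Put $m_k=w_{k-1}-(w_k+1)\beta_k^2$, and note that $m_k\ge\nu_0$ because $\beta_k^2\le\beta_k^\kappa$ and $w_{k-1}\ge1$. The two inequalities add up to
\begin{equation}\label{eq:basic}
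\tfrac2L\bigl(\Phi(x_{k+1})-\Phi(x_k)\bigr)\le(w_{k-1}-m_k)d_k^2-w_kd_{k+1}^2-(w_k-1)e_k^2 .
\end{equation}
If $\nu_0>0$, for instance if $(a_k)$ is eventually constant, this is already a descent inequality with a uniform margin. The last term provides such a margin in all cases.

Indeed, $d_{k+1}\le e_k+\beta_kd_k$, so convexity of the square gives $d_{k+1}^2\le e_k^2/(1-\beta_k)+\beta_kd_k^2$. Also $1-\beta_k\ge\ua$, and $w_k-1\ge(\kappa-1)b_k$ by Bernoulli's inequality. Hence
\[
(w_k-1)e_k^2\ge\varepsilon b_k\bigl(d_{k+1}^2-\beta_kd_k^2\bigr).
\]
Inserting this in \eqref{eq:basic} gives \eqref{eq:descent} with $\nu$ replaced by
\[
m_k+\varepsilon(1-b_k^2)b_{k-1}\ \ge\ m_k+\varepsilon\ua\,b_{k-1}.
\]
The right side is at least $\nu_0$. It is also at least $\varepsilon\ua^2/2$, as one sees by multiplying $1\le w_{k-1}\le m_k+(2/\ua)b_{k-1}$ by $\varepsilon\ua^2/2\le1$. So it is at least $\nu$.
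\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $x_0\notin\dom G$, then $\Psi_0=+\infty$ and the starting condition in (iii) fails. The other claims then follow by starting the argument below at $k=1$. So assume $x_0\in\dom G$.

\smallskip
(i) Since $c_{-1}=1$, summing \eqref{eq:descent} gives $\frac{\nu L}2\sum_{i=0}^kd_i^2\le\Psi_0$. Both assertions follow from $d_i^2\ge\sigma_\psi\|x_i-x_{i-1}\|^2$.

\smallskip
(ii) Put $E_k=\Phi(x_k)+\frac L2(c_{k-1}-\frac\nu2)d_k^2$. By \eqref{eq:descent},
\[
\delta_k^2=E_k-E_{k+1}\ge\tfrac{\nu L}4\bigl(d_k^2+d_{k+1}^2\bigr).
\]
Thus $d_k$, $d_{k+1}$ and $e_k\le d_k+d_{k+1}$ are all $O(\delta_k)$, which gives \ref{E1}. Adding $\nabla F(x_{k+1})$ to \eqref{eq:opt} yields an element of $\partial\Phi(x_{k+1})$. Its norm is $O(e_k)$ because $\nabla F$ is Lipschitz, which gives \ref{E2}. The identity
\[
E_k-\Phi(x_{k+1})=\delta_k^2+\tfrac L2\bigl(c_k-\tfrac\nu2\bigr)d_{k+1}^2
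\]
gives \ref{E3}. So $(E_k)$ is an energy for $(x_k)$, with a constant $C$ depending only on $H$, $L$, $\kappa$ and $\ua$. By Lemma~\ref{lem:cluster}, $(x_k)$ has finite length and converges to a critical point. By \eqref{eq:yz}, $\|y_k-x_k\|$ and $\|z_k-x_k\|$ are summable, so $(y_k)$ and $(z_k)$ have finite length and the same limit.

\smallskip
(iii) Normalize $\Phi(x^\star)=0$, so that $E_k\ge0$, and take KL data at $x^\star$ with $r\le\rho$. The iterates with $k\geq0$ do not depend on $x_{-1}$, so we may set $x_{-1}=x_0$. Then $E_0=\Phi(x_0)$. Choose $\mu\in\,]0,\eta[$ with $\mu+C\theta(\mu)<r$. Lemma~\ref{lem:length} applies with $m=0$, so $(x_k)$ stays in $B(x^\star,r)$ and has finite length. By lower semicontinuity and \ref{E3}, its limit satisfies $\Phi(x_\infty)\le\lim_kE_k=0$. Thus $x_\infty$ is a global minimizer at distance at most $\rho$ from $x^\star$. It equals $x^\star$ if there is no other such minimizer. The claims on $(y_k)$ and $(z_k)$ follow from \eqref{eq:yz}, which places $y_k$ and $z_k$ on the segment $[x_{k-1},x_k]$.
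\end{proof}

\section{Proofs of the Complements}\label{app:extra}
\subsection{Proof of Proposition~\ref{prop:general}}
Take $k$ large, so that $\gamma_k=\gamma\le1/L$ and $\beta_k=\beta=(1-a)^2<\frac12$. We use the familiar difference-of-convex form of the proximal gradient step. Write $\Phi=g-h$, where $g=G+\psi/\gamma$ is strongly convex and $h=\psi/\gamma-F$ is convex. The iteration becomes
\[
y_k=(1-\beta)x_k+\beta x_{k-1},\qquad \nabla h(y_k)\in\partial g(x_{k+1}).
\]
Define
\begin{align*}
E_k&=(1-\beta)g(x_k)+\beta g(x_{k-1})-h(y_k),\\
R_k(u)&=g(u)-g(x_{k+1})-\ip{\nabla h(y_k)}{u-x_{k+1}}\ \ge\ \tfrac{\sigma_\psi}{2\gamma}\|u-x_{k+1}\|^2 .
\end{align*}
(Energies built from convex potentials for iterations with delay go back at least to \cite{PT}.) Since $y_{k+1}-y_k=(1-2\beta)(x_{k+1}-x_k)+\beta(x_{k+1}-x_{k-1})$, expanding the definitions gives
\begin{align*}
E_k-E_{k+1}&=(1-2\beta)R_k(x_k)+\beta R_k(x_{k-1})+D_h(y_{k+1},y_k),\\
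E_k-\Phi(x_{k+1})&=(1-\beta)R_k(x_k)+\beta R_k(x_{k-1})+D_h(x_{k+1},y_k).
\end{align*}
All terms on the right are nonnegative. By the first identity, $(E_k)$ is nonincreasing, and $R_k(x_k)$ and $\beta R_k(x_{k-1})$ are $O(\delta_k^2)$. This gives \ref{E1} and
\[
\|x_{k+1}-y_k\|^2\le(1-\beta)\|x_{k+1}-x_k\|^2+\beta\|x_{k+1}-x_{k-1}\|^2=O(\delta_k^2).
\]
Now $\nabla h$ is Lipschitz on a ball containing the iterates. So the second identity gives \ref{E3}, and the inclusion $\nabla h(y_k)-\nabla h(x_{k+1})\in\partial\Phi(x_{k+1})$ gives \ref{E2}. Apply Lemma~\ref{lem:cluster} to a tail of $(x_k)$ and conclude with \eqref{eq:yz}. \qed

\subsection{Necessity of the premises}
\begin{example}\label{ex:cycle}
On $\R^2$, let $q$ be the convolution of $\max\{s,\ 4t-s,\ s+8t-\frac{11}2\}$ with a smooth probability density supported in $B(0,\frac1{100})$. Then $q$ is smooth and convex, and $0\le\partial_tq\le8$. Take
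\[
F=-20q,\qquad
G(s,t)=\begin{cases}2000\,t&\text{if }|s|\le1,\ t\ge0,\\+\infty&\text{otherwise,}\end{cases}\qquad
\psi=\tfrac12\|\cdot\|^2+20jq,\quad j\in\{0,1\},
\]
with $L=1$, $\kappa=2$ and $a_k=\frac1{10}$ for $k\ge1$. The parameter rule holds because $11\cdot0.81^2<10$. Premise~\ref{prem:A} and \ref{B1} hold, and both gradients are Lipschitz. For $j=0$, the TSP and the upper bound in \ref{B2} hold. For $j=1$, all of \ref{B2} holds.

Let $k\ge1$, and suppose that $y_k\in[-1,1]\times[0,1]$ and $\partial_sq(y_k)=\sigma\in\{-1,1\}$. We claim that $x_{k+1}$ is the point $x=(\sigma,0)$. Since $\partial_sq(x)=\sigma$, the vector
\[
v=-\nabla F(y_k)-10\bigl(\nabla\psi(x)-\nabla\psi(y_k)\bigr)
\]
satisfies $\sigma v_1\ge20-20=0$ and $v_2\le160+10+1600<2000$. Hence $v\in\partial G(x)$, which proves the claim.

As $\psi-F$ is strongly convex, its gradient is onto, so we can choose $x_0$ with $x_1=(1,1)$. We have $y_1=x_1$, and $y_k=0.19x_k+0.81x_{k-1}$ for $k\ge2$. By the claim, the points $y_1,y_2,\dots$ are
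\[
(1,1),\quad(1,0.81),\quad(0.62,0),\quad(-0.62,0),\quad(0.62,0),\quad\dots,
\]
at which $\partial_sq$ equals $1,-1,1,-1,1,\dots$ Thus $x_k=((-1)^k,0)$ for all $k\ge2$, and Theorem~\ref{thm:main}(i) fails for both kernels.
\end{example}

\end{document}
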